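# Hidden collective rhythms of inter-coupled non-identical Goodwin cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillations in networks of Goodwin cells are usually detected through an unstable equilibrium, and their period is then estimated by harmonic balance. We show that non-identical cells can share a rhythm that neither method detects. First we find the sharp Hill coefficient, always at least eight, below which no exchange of protein can destabilize the equilibrium. Then we construct two cells, each globally convergent, that sustain a stable rhythm when coupled by protein diffusion, although the Jacobian of the coupled system is Hurwitz at every state. With $2n$ cells, $n$ such rhythms coexist. The construction requires steep repression, strong coupling and one fast step in each cell. In the two-cell case the period is asymptotically proportional to the mismatch between the repression thresholds. The proof also gives an analytic vector field on $\mathbb R^3$ with an everywhere Hurwitz Jacobian and at least $n$ attracting periodic orbits.

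## I. Introduction

A tissue can keep time in ways that its individual cells do not. The Goodwin model [1], a negative feedback loop through an mRNA, a protein and an inhibitor, is a basic setting in which to ask how this happens. Griffith [2] showed that its equilibrium is stable for Hill coefficients up to eight, and that a loop with only two steps cannot oscillate.

Wang, Hori, Hara and Doyle [3], [4] studied identical Goodwin cells coupled by diffusion. They derived oscillation from instability of the equilibrium. Using multivariable harmonic balance [5], they obtained an estimate of the collective period that depends only on degradation rates. Passivity methods give related conditions for stability [6] and synchronization [7], and recent work allows cell-dependent input gains [8]. These results leave open whether linear instability accounts for all collective rhythms when the cells have different kinetics.

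Diffusion is known to be able to make quiescent cells oscillate. In the constructions of Smale [9] and of Pogromsky, Glad and Nijmeijer [10], it does so by destabilizing the equilibrium. Oscillations for which every linearization is stable belong instead to the theory of hidden attractors [11] and to the Kalman and Markus–Yamabe problems. Kalman's conjecture, which concerns one scalar nonlinearity, holds in dimension three, and there are counterexamples with periodic orbits in dimension four [12], [13]. The three-dimensional Markus–Yamabe counterexample of [14] has an unbounded orbit. Whether a periodic orbit is possible in dimension three is asked in Gasull's problem list [15].

The main result of this paper (Theorem 3) is that this phenomenon occurs in the network model of [3] once the cells are allowed to differ. Two cells suffice. Each is close to a two-step loop, and all their linearizations are stable under every coupling. Their rhythm is sustained by parametric pumping, and its period can be tuned by a single catalysis rate (Theorem 4). The construction needs large Hill coefficients, a separation of time scales and strong coupling. We do not estimate how large these must be.

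## II. Model description and transformation

Cell $i$ has mRNA $x_i$, protein $u_i$ and inhibitor $z_i$, with degradation rates $a_i,b_i,c_i>0$. After rescaling the mRNA and the inhibitor, the model of [3] with cell-dependent parameters reads

$$
\begin{aligned}
\dot x_i&=a_i\big(f_i(z_i)-x_i\big),\\
\dot u_i&=x_i-b_iu_i+\sum_{j\ne i}d_{ij}(u_j-u_i),\\
\dot z_i&=c_i(u_i-z_i),
\end{aligned}
\qquad f_i(z)=\frac{v_i}{1+(z/K_i)^{p_i}},
\tag{1}
$$

for $i=1,\dots,N$. Here $d_{ij}\ge0$, $p_i\ge1$ and $v_i,K_i>0$. The number $v_i$ is the product of the transcription and translation rates divided by $a_i$. The threshold $K_i$ is the repression constant times $c_i$ divided by the catalysis rate.

Write $L$ for the Laplacian of the weights $d_{ij}$, and set
$$\gamma_i=\max_{z\ge0}|f_i'(z)|,\qquad H_i(s)=\frac{a_ic_i}{(s+a_i)(s+c_i)}.$$
The state space is the nonnegative orthant.

**Definition 1.** A *stable rhythm* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie in the open unit disc. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

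**Lemma 1.** All solutions of (1) are bounded. There is exactly one equilibrium, and it is positive.

*Proof.* For $M\ge\max_i v_i$, the box $0\le x_i\le M$, $0\le u_i,z_i\le M/\min_j b_j$ is forward invariant. It therefore contains an equilibrium.

Equilibria satisfy $z=u$, $x_i=f_i(u_i)$ and $b_iu_i+(Lu)_i=f_i(u_i)$. At an index minimizing $u_i$ we get $b_iu_i\ge f_i(u_i)>0$. Let $\tilde u$ be another solution, and suppose $u_i-\tilde u_i$ has a positive maximum. Subtracting the equations at that index gives a positive left side and a negative right side. Hence $u\le\tilde u$, and by symmetry $u=\tilde u$. ∎

## III. Oscillation condition

### A. What linear instability requires

Define
$$
p^*(a,c)=\frac{(a+c)(\sqrt a+\sqrt c)^2}{ac}=\min_{b>0}\frac{(a+b)(b+c)(a+c)}{abc}.
\tag{2}
$$
The minimum is attained at $b=\sqrt{ac}$. We have $p^*\ge8$, and $p^*\to\infty$ when $a/c$ tends to $0$ or $\infty$.

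**Theorem 1.** Let the weights $d_{ij}\ge0$ be arbitrary, not necessarily symmetric.

(a) If $p_i\le p^*(a_i,c_i)$ for all $i$, the equilibrium is exponentially stable, whatever the values of $v_i$, $K_i$ and $b_i$. The constant $p^*$ cannot be increased.

(b) If $\gamma_i<b_i\,p^*(a_i,c_i)$ for all $i$, the Jacobian of (1) is Hurwitz at every state. Moreover, the first-order harmonic balance equations have no solution with nonzero amplitude.

*Proof.* For $t=\omega^2-a_ic_i>0$,
$$
-\operatorname{Re}H_i(\mathrm j\omega)=\frac{a_ic_i}{t+(a_i+c_i)^2+a_ic_i(a_i+c_i)^2/t}\le\frac1{p^*(a_i,c_i)}.
$$
For $t\le0$ the real part is nonnegative. By the minimum principle for harmonic functions,
$$
\operatorname{Re}H_i(s)\ge-1/p^*(a_i,c_i)\qquad(\operatorname{Re}s\ge0).
\tag{3}
$$

Consider the Jacobian with slopes $f_i'=-q_i$, and suppose it has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. The protein part $w$ of an eigenvector is nonzero and satisfies
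$$
\big(s+b_i+q_iH_i(s)\big)w_i=\sum_jd_{ij}(w_j-w_i).
\tag{4}
$$

For (b), choose $i$ maximizing $|w_i|$ and divide by $w_i$. The right side has nonpositive real part. By (3), the left side has positive real part whenever $0\le q_i\le\gamma_i$. This is a contradiction.

The describing function of $f_i$ at a waveform $\alpha+\beta\sin t$ equals
$$\frac1\pi\int_{-\pi}^{\pi}f_i'(\alpha+\beta\sin t)\cos^2t\,dt\in[-\gamma_i,0].$$
A nonzero harmonic balance solution would thus solve (4) with $s=\mathrm j\omega$ and $0\le q_i\le\gamma_i$, which has just been excluded.

For (a), let $u^*$ be the equilibrium protein vector. Put $\beta_i=f_i(u_i^*)/u_i^*$ and $\varphi_i=w_i/u_i^*$. Then $q_i=P_i\beta_i$, where $P_i=p_i(1-f_i(u_i^*)/v_i)<p_i$. The equilibrium equations turn (4) into
$$
\big(s+\beta_i[1+P_iH_i(s)]\big)\varphi_i=\sum_jd_{ij}\frac{u_j^*}{u_i^*}(\varphi_j-\varphi_i).
$$
The same argument applies at an index maximizing $|\varphi_i|$.

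Finally, by the Routh–Hurwitz criterion, a single cell with $b=\sqrt{ac}$ is unstable when $P>p^*(a,c)$. Since $P\to p$ as $v\to\infty$, the constant is sharp. ∎

### B. Cells with common mRNA and inhibitor lifetimes

For such cells, a slope bound of the same kind gives global convergence. The proof uses matrix versions of classical energy identities for third-order equations.

**Theorem 2.** Let $L$ be symmetric, let $a_i=a$ and $c_i=c$ for all $i$, and put $b=\min_i b_i$. If
$$ac\,\gamma_i<(a+b)(b+c)(a+c)\quad\text{for all }i,$$
then every solution of (1) converges to the equilibrium. By (2), this applies whenever $\gamma_i<b\,p^*(a,c)$ for all $i$.

*Proof.* Put $G=\operatorname{diag}(b_i)+L\succeq bI$. Eliminating $x$ and $u$ gives
$$z'''+M_2z''+M_1z'+M_0z=ac\,f(z),$$
where $M_2=(a+c)I+G$, $M_1=acI+(a+c)G$ and $M_0=acG$. Define the state functions
$$
\begin{aligned}
E_1&=z'\cdot z''+\tfrac12z'\cdot M_2z'+\tfrac12z\cdot M_0z-ac\sum_i\int_0^{z_i}f_i,\\
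E_2&=z'\cdot z'''-\tfrac12|z''|^2+z'\cdot M_2z''+\tfrac12z'\cdot M_1z'.
\end{aligned}
$$
With $Q=ac\operatorname{diag}|f_i'(z_i)|$, the equation and its derivative give
$$E_1'=|z''|^2-z'\cdot M_1z',\qquad E_2'=z''\cdot M_2z''-z'\cdot(M_0+Q)z'.$$
Let $\sigma=a+b+c$. Then $M_2\succeq\sigma I$ and $\sigma M_1-M_0\succeq(a+b)(b+c)(a+c)I$. Hence $(E_2-\sigma E_1)'\ge\delta|z'|^2$ for some $\delta>0$.

By LaSalle's principle, $z$ is constant along every solution in an $\omega$-limit set. Then $u$ and $x$ are constant too, and Lemma 1 finishes the proof. ∎

## IV. Hidden rhythms and their collective period

### A. Existence of hidden rhythms

Fix $a,b,c>0$ and let $\Lambda$ be large. A cell of *type I* has degradation rates $(\Lambda,b,c)$, so its mRNA is fast. A cell of *type II* has rates $(a,b,\Lambda)$, so its inhibitor is fast.

**Theorem 3.** Assume $a>2(b+c)$. Let $n\ge1$ and $N=2n$. Let cell 1 be of type I and cells $2,\dots,N$ be of type II. There are Hill functions $f_1,\dots,f_N$ and a number $\Lambda_0$ such that the following hold for every $\Lambda\ge\Lambda_0$.

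(a) Each isolated cell converges globally to its equilibrium. So does every symmetrically coupled network of copies of these cells that uses only one type.

(b) For every coupling, the Jacobian of (1) is Hurwitz at every state, and first-order harmonic balance has no oscillatory solution. The equilibrium stays exponentially stable under arbitrary changes of the $v_i$ and $K_i$.

(c) For every symmetric Laplacian $L_0$ of a connected graph on the $N$ cells, and all sufficiently large $\kappa$, the network with $L=\kappa L_0$ has at least $n$ stable rhythms with distinct periods.

The Hill functions do not depend on $\Lambda$. Thus the ratios $p_i/p^*(a_i,c_i)$ can all be made arbitrarily small.

The proof uses two standard persistence results for smooth systems. Both hold uniformly over compact families of parameters.

- **Averaging** [16]. Consider $Z'=\varepsilon F(Z,\phi,\varepsilon)$, $\phi'=\Omega(Z)+O(\varepsilon)$, where $\phi$ is an angle and $\Omega>0$. Suppose the $\phi$-average of $F(\cdot,\cdot,0)$ has a zero $Z_0$ with Hurwitz Jacobian. Then for small $\varepsilon>0$ there is a stable rhythm that tends to $\{Z=Z_0\}$, with period tending to $2\pi/\Omega(Z_0)$.
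- **Singular perturbation** [17]. Consider $\dot Z=F(Z,w)$, $\delta\dot w=G(Z,w,\delta)$. Suppose $G(Z,w_0(Z),0)=0$, with $\partial_wG$ Hurwitz there. Then a stable rhythm of $\dot Z=F(Z,w_0(Z))$ persists as a stable rhythm for small $\delta>0$, and the orbit and period converge as $\delta\to0$.

*Proof of Theorem 3.* The first four steps concern the auxiliary system
$$
\begin{aligned}
Y'&=V-\varepsilon cY,\\
V'&=g(Y)-W-\varepsilon bV,\\
W'&=\varepsilon a\big(\mu-W-h(V)\big),
\end{aligned}
\tag{5}
$$
in a time variable $\tau$, with decreasing nonlinearities
$$
g(Y)=\frac1{1+e^{Y/\eta}},\qquad h(V)=\sum_{k=2}^N\frac{\nu}{1+e^{(V-\theta_k)/\eta}}.
\tag{6}
$$
We choose $\nu$, $\mu$ and the thresholds $\theta_k$ first. We then choose $\eta$, $\varepsilon$, $\Lambda$ and $\kappa$, in that order.

***Step I – The averaged equations***

For $\varepsilon=0$ and $0<W<1$, system (5) conserves $W$ and
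$$E=\tfrac12V^2+U(Y,W),\qquad U=WY+\eta\log(1+e^{-Y/\eta}).$$
The potential $U$ is strictly convex in $Y$ and tends to infinity in both directions. Every energy level above its minimum is therefore a periodic orbit. Define
$$
S(E,W)=\iint_{V^2/2+U\le E}dY\,dV,\qquad S_h(E,W)=\iint_{V^2/2+U\le E}h(V)\,dY\,dV.
$$
The coarea formula gives
$$\partial_ES_h=\oint h\,d\tau,\qquad \partial_WS_h=-\oint Yh\,d\tau,$$
and the same identities for $S$ with $h=1$. In particular, the period is $\partial_ES$. Also,
$$\oint V^2d\tau=\oint Y\,\partial_YU\,d\tau=S.$$

Along (5),
$$E'=\varepsilon\big[-bV^2-cY\partial_YU+aY(\mu-W-h)\big].$$
Average the equations for $E$ and $W$ over one period, and use $\dot S=\partial_ES\,\dot E+\partial_WS\,\dot W$. In slow time $\varepsilon\tau$ the result is
$$
\dot S=-(b+c)S+a\big(\partial_WS_h-m\,\partial_WS\big),\qquad \dot W=a(\mu-W-m),
\tag{7}
$$
where $m=\partial_ES_h/\partial_ES$.

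***Step II – Stable zeros in the limit of step functions***

At $\eta=0$ take $U=WY+\max(-Y,0)$ and $h=\nu\sum_k\mathbf 1_{\{V<\theta_k\}}$, and define (7) by the same formulas. Put
$$R=\sqrt{2E},\qquad D=W(1-W),\qquad \psi(W)=\frac1W-\frac1{1-W}.$$
The interval $\{Y:U\le e\}$ has length $e/D$. Hence
$$
S=\frac{2R^3}{3D},\qquad \partial_ES=\frac{2R}D,\qquad S_h=\frac1{2D}\int_{-R}^Rh(V)(R^2-V^2)\,dV.
\tag{8}
$$
It follows that $\partial_WS=-\psi S$ and $\partial_WS_h=-\psi S_h$. With $J=\log S$, system (7) becomes
$$
\dot J=-(b+c)+a\psi(W)\Pi(R),\qquad \dot W=a\big(\mu-W-m(R)\big),
\tag{9}
$$
where
$$
m=\frac1{2R}\int_{-R}^Rh\,dV,\qquad \Pi=\frac1{4R}\int_{-R}^Rh\Big(\frac{3V^2}{R^2}-1\Big)dV.
$$
A threshold $\theta$, with $\zeta=\theta/R$, contributes as follows.

| Position | Contribution to $m$ | Contribution to $\Pi$ |
|---|---|---|
| $\zeta<-1$ | $0$ | $0$ |
| $-1<\zeta<1$ | $\nu(1+\zeta)/2$ | $\nu(\zeta^3-\zeta)/4$ |
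| $\zeta>1$ | $\nu$ | $0$ |

As $W\to0$, we have $|\psi'|/\psi^2\to1$. Since $a>2(b+c)$, we can choose $W_0\in(0,\frac12)$ and $r_0\in(0,1/\sqrt3)$ such that
$$
a(1-3r_0^2)\,\psi(W_0)^2>2(b+c)\,|\psi'(W_0)|.
\tag{10}
$$
Set
$$
\nu=\frac{4(b+c)}{a\psi(W_0)(r_0-r_0^3)},\qquad \mu_0=W_0+\frac{\nu(1-r_0)}2.
\tag{11}
$$

First let $n=1$. Take $\mu=\mu_0$ and any threshold $\theta<0$. With $r=-\theta/R<1$ and $\lambda=a\nu/4$, system (9) reads
$$
\dot J=-(b+c)+\lambda\psi(W)(r-r^3),\qquad \dot W=a(\mu_0-W)-2\lambda(1-r).
\tag{12}
$$
By (11) it vanishes at $(r,W)=(r_0,W_0)$.

From (8), $\partial_Jr=-r/3$ and $\partial_Wr=-r\psi/3$. Put $A_1=-\lambda\psi r(1-3r^2)/3$ and $A_2=-2\lambda r/3$. The Jacobian of (12) in the coordinates $(J,W)$ is
$$
\begin{pmatrix}A_1&\psi A_1+\lambda(r-r^3)\psi'\\ A_2&\psi A_2-a\end{pmatrix}.
$$
At the zero we have $\lambda(r-r^3)\psi=b+c$, and $\psi'<0$. Therefore
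$$
\operatorname{tr}=-(a+b+c),\qquad \det=\frac{\lambda r_0}{3\psi}\Big[a(1-3r_0^2)\psi^2-2(b+c)|\psi'|\Big]>0.
\tag{13}
$$
This Jacobian is Hurwitz.

For general $n$, take $\mu=\mu_0+(n-1)\nu$ and the $2n-1$ thresholds
$$-r_0M^i\quad(1\le i\le n),\qquad 2M^i\quad(1\le i\le n-1),$$
with $M$ large. Fix $j$, and let $(R/M^j,W)$ range over a small neighborhood of $(1,W_0)$. Apart from $-r_0M^j$, the thresholds fall into three groups.

- The negative thresholds with $i>j$ contribute nothing.
- The $n-j$ positive thresholds with $i\ge j$ each contribute $(\nu,0)$ to $(m,\Pi)$.
- The $2(j-1)$ thresholds with $i<j$ each contribute $(\nu/2,0)+O(1/M)$, with the error measured in $C^1$ as a function of $R/M^j$.

Their total is $((n-1)\nu,0)+O(1/M)$. After a translation of $J$, the field (9) therefore tends to (12) in $C^1$. For a fixed large $M$ we obtain $n$ zeros with Hurwitz Jacobian, one near each point $(R/M^j,W)=(1,W_0)$. At each of them $R$ differs from every $|\theta_k|$, and the $n$ periods $2R/D$ are distinct.

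***Step III – Smoothing the steps***

We claim that $S$ and $S_h$ converge in $C^2$, near these zeros, to the expressions (8) as $\eta\to0$. It suffices to treat $S_h$, since the same argument covers $h=1$.

Take a smooth cutoff $\chi(Y)$ equal to $1$ for $|Y|\le d$ and to $0$ for $|Y|\ge2d$. Choose $d$, the neighborhoods and $\eta$ small enough that $\Phi=\sqrt{2(E-U)}$ stays away from $0$ and from all $|\theta_k|$ when $|Y|\le2d$. Then
$$
S_h=\int\chi(Y)\int_{-\Phi}^{\Phi}h(V)\,dV\,dY+\int h(V)\,\ell\big(E-\tfrac12V^2,W\big)\,dV,
$$
where
$$\ell(e,W)=\int_{\{U\le e\}}(1-\chi(Y))\,dY.$$

The first term converges by dominated convergence. The first and second derivatives of its integrand in $(E,W)$ involve only $Y$, $\Phi$, $h(\pm\Phi)$ and $h'(\pm\Phi)$, because $\partial_WU=Y$. These quantities converge uniformly, since $\pm\Phi$ avoids the thresholds.

In the second term, $1-\chi$ is supported in $|Y|\ge d$. There $U$ converges with all derivatives, and $\partial_YU$ stays away from zero. By the implicit function theorem, $\ell$ converges locally in $C^2$. The function $h$ converges boundedly almost everywhere, it is not differentiated in this term, and $V$ ranges over a bounded set. The claim follows.

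Consequently the field (7), written in the coordinates $(E,W)$, converges in $C^1$. For a fixed small $\eta>0$ it retains $n$ zeros with Hurwitz Jacobian and distinct values of $\partial_ES$.

***Step IV – Stable rhythms of the auxiliary system***

Near each of these zeros, use $(E,W)$ and the phase along the unperturbed orbit as coordinates. Averaging shows that (5) has $n$ stable rhythms with distinct periods for all small $\varepsilon>0$.

The same conclusion holds if $g$ is changed by a smooth $O(\varepsilon^2)$ term and $h$ by a smooth $O(\varepsilon)$ term. Such changes alter the vector field by $O(\varepsilon^2)$ and leave (7) unchanged.

***Step V – Realization by Hill functions***

Put
$$K_1=\frac\mu b,\qquad v_1=N,\qquad p_1=\frac{K_1}{c\varepsilon^2\eta},$$
and, for $k\ge2$,
$$K_k=K_1+\varepsilon\theta_k,\qquad v_k=N\nu,\qquad p_k=\frac{K_1}{\varepsilon\eta}.$$
These are admissible Hill parameters for small $\varepsilon$. Consider
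$$
\dot X=a\Big(\frac1N\sum_{k\ge2}f_k(u)-X\Big),\qquad
\dot u=X+\frac{f_1(y)}N-bu,\qquad
\dot y=c(u-y).
\tag{14}
$$
Substitute
$$t=\varepsilon\tau,\qquad u=K_1+\varepsilon V,\qquad y=K_1+c\varepsilon^2Y,\qquad X=\mu-W.$$
On compact sets,
$$
p_1\log\frac y{K_1}=\frac Y\eta+O(\varepsilon^2),\qquad
p_k\log\frac u{K_k}=\frac{V-\theta_k}\eta+O(\varepsilon),
$$
and both expressions are analytic at $\varepsilon=0$. So (14) becomes (5), up to the changes allowed in Step IV.

Fix a small $\varepsilon>0$. This fixes the Hill functions. System (14) has $n$ stable rhythms with distinct periods, and $u,y>0$ on each.

***Step VI – Return to the network***

Consider the system in which all cells share one protein concentration:
$$
\dot x_i=a_i(f_i(z_i)-x_i),\qquad \dot u=\frac1N\sum_ix_i-bu,\qquad \dot z_i=c_i(u-z_i).
\tag{15}
$$
As $\Lambda\to\infty$, the fast variables are $x_1$ and $z_2,\dots,z_N$. Their equilibrium values are $f_1(z_1)$ and $u$, and the fast Jacobian is $-I$.

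In the reduced system, $X=N^{-1}\sum_{k\ge2}x_k$, $u$ and $y=z_1$ obey (14). The other $N-2$ variables obey driven linear equations with decay rate $a$. Each stable rhythm of (14) thus lifts to a stable rhythm of the reduced system. It has $x_i>0$, because $f_i>0$. By singular perturbation, (15) has $n$ positive stable rhythms with distinct periods for every large $\Lambda$.

Fix such a $\Lambda$, and take $L=\kappa L_0$ in (1). Split the protein vector into its mean and a part orthogonal to $\mathbf 1$. As $\kappa\to\infty$, the orthogonal part is fast. Its Jacobian is the restriction of $-L_0$ to $\mathbf 1^\perp$, which is Hurwitz because the graph is connected. The reduced system is (15). A second application of singular perturbation proves (c).

Finally, $p_i$ and $\gamma_i$ are fixed, whereas $p^*(a_i,c_i)\to\infty$ with $\Lambda$. Increase $\Lambda_0$ so that $p_i\le p^*(a_i,c_i)$ and $\gamma_i<b\,p^*(a_i,c_i)$ for all $i$ and all $\Lambda\ge\Lambda_0$. Then Theorem 2 gives (a), and Theorem 1 gives (b). ∎

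**Remark 1.** The mechanism resembles the pumping of a swing. In (5), $Y$ is the height of a bouncing particle and $W$ is the strength of gravity. The type II cell lowers gravity when the downward velocity is large, which happens near the bottom of the flight. Gravity recovers at a greater average height, so each cycle adds energy. Both feedback loops are negative at all times, and their frozen linearizations do not register this gain.

**Corollary 1.** For every $n$ there is a real-analytic vector field on $\mathbb R^3$ with bounded forward orbits, a unique equilibrium and at least $n$ stable rhythms, such that the eigenvalues of its Jacobian have real part at most $-\delta$ everywhere, for some $\delta>0$.

*Proof.* Take (5) and (6) as in Step IV. The Jacobian is
$$
\begin{pmatrix}-\varepsilon c&1&0\\ g'(Y)&-\varepsilon b&-1\\ 0&-\varepsilon ah'(V)&-\varepsilon a\end{pmatrix}.
$$
Since $g',h'<0$, a positive diagonal similarity turns it into $-\varepsilon\operatorname{diag}(c,b,a)$ plus a skew-symmetric matrix. So $\delta=\varepsilon\min(a,b,c)$ works.

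Forward orbits are bounded because the field is a Hurwitz linear field plus a bounded term. Equilibria correspond to zeros of $g(Y)+h(\varepsilon cY)-\mu-\varepsilon^2bcY$, which decreases strictly from $+\infty$ to $-\infty$. ∎

**Remark 2.** Corollary 1 gives an affirmative answer to the question in [15], although no priority is claimed for the bare existence of such a field. It is consistent with the validity of Kalman's conjecture in dimension three [12], because (5) has two nonlinearities.

### B. Collective period of two cells

**Theorem 4.** Assume $a>2(b+c)$, and choose $W_0,r_0,\nu,\mu_0$ as in (10) and (11). Couple a type I cell symmetrically to a type II cell, with
$$v_1>0,\qquad v_2=\nu v_1,\qquad K_1=\frac{\mu_0v_1}{2b}.$$
For every $\rho>1$ and $\delta>0$ there are $p_1$, $p_2$, $\Lambda$, a coupling strength $\kappa$ and a number $\Delta\in(0,K_1/\rho)$ with the following property. For every $K_2$ with $\Delta\le K_1-K_2\le\rho\Delta$, conclusions (a) and (b) of Theorem 3 hold, and there is a stable rhythm whose period $T$ satisfies
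$$
\Big|\frac T{T_0}-1\Big|<\delta,\qquad T_0=\frac{4(K_1-K_2)}{v_1\,r_0\,W_0(1-W_0)}.
\tag{16}
$$

*Proof.* Multiplying all concentrations, all $v_i$ and all $K_i$ by one constant preserves (1). We may therefore take $v_1=2$.

Run the proof of Theorem 3 with $n=1$ and $\theta\in[-\rho,-1]$. The zeros of (12) form the compact family $W=W_0$, $R=|\theta|/r_0$. They all have the same Hurwitz Jacobian in the coordinates $(J,W)$, and $R-|\theta|$ is bounded away from zero. Hence $\eta$, $\varepsilon$, $\Lambda$ and $\kappa$ can be chosen uniformly in $\theta$.

By (8), the period in the original time is $2\varepsilon R/D$, up to a relative error that these choices make arbitrarily small. Since $K_1-K_2=\varepsilon|\theta|$, this is (16) with $\Delta=\varepsilon$. ∎

**Remark 3.** The threshold $K_2$ is inversely proportional to the catalysis rate of cell 2. Thus, for any prescribed factor, there is a pair of cells whose collective period changes by that factor when this one rate is varied. The estimate for identical cells in [3] does not depend on catalysis rates at all.

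## V. A worked example

Take $a=8$, $b=c=\frac12$, $W_0=\frac15$ and $r_0=\frac13$. Then $\psi=\frac{15}4$ and $|\psi'|=\frac{425}{16}$, so (10) reads $75>\frac{425}8$. Formula (11) gives $\nu=\frac9{20}$ and $\mu_0=\frac7{20}$. The Jacobian of the averaged system has trace $-9$ and determinant $\frac7{12}$.

The two cells have degradation rates $(\Lambda,\frac12,\frac12)$ and $(8,\frac12,\Lambda)$, with $v_2=0.45\,v_1$ and $K_1=0.35\,v_1$. In the asymptotic regime of Theorem 4, their collective period is approximated by
$$T_0=\frac{105}4\Big(1-\frac{K_2}{K_1}\Big).$$
These values are evaluations of the formulas above. No simulation is used in this paper.

## VI. Conclusions

Exchange of protein cannot destabilize a network of Goodwin cells unless some Hill coefficient exceeds $p^*(a_i,c_i)\ge8$. For symmetrically coupled cells with common mRNA and inhibitor lifetimes, a corresponding slope bound excludes all rhythms. For cells with different lifetimes it does not: with steep repression, strong coupling and a different fast step in each of two cell types, stable collective rhythms exist although every linearization is stable.

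These rhythms coexist with a stable equilibrium, so starting them from rest takes a finite stimulus. The smallest Hill coefficient that permits them is not determined here. In particular, we have not settled whether $p_i\le8$ excludes every rhythm in every network.

## References

[1] B. C. Goodwin, "Oscillatory behavior in enzymatic control processes," *Adv. Enzyme Regul.*, vol. 3, 1965.

[2] J. S. Griffith, "Mathematics of cellular control processes. I. Negative feedback to one gene," *J. Theor. Biol.*, vol. 20, 1968.

[3] Y. Wang, Y. Hori, S. Hara, and F. J. Doyle III, "The collective oscillation period of inter-coupled Goodwin oscillators," *Proc. IEEE CDC*, 2012; arXiv:1203.1251.

[4] Y. Wang, Y. Hori, S. Hara, and F. J. Doyle III, "Collective oscillation period of inter-coupled biological negative cyclic feedback oscillators," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] T. Iwasaki, "Multivariable harmonic balance for central pattern generators," *Automatica*, vol. 44, 2008.

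[6] M. R. Jovanović, M. Arcak, and E. D. Sontag, "A passivity-based approach to stability of spatially distributed systems with a cyclic interconnection structure," arXiv:math/0701622.

[7] L. Scardovi, M. Arcak, and E. D. Sontag, "Synchronization of interconnected systems with applications to biochemical networks: an input-output approach," arXiv:0903.1882.

[8] Y. Su, J. Carrasco, I. Esnaola, and L. Su, "Distributed synchronisation of heterogeneous dynamical networks with nonlinear diffusive couplings," arXiv:2605.17538.

[9] S. Smale, "A mathematical model of two cells via Turing's equation," in J. E. Marsden and M. McCracken, *The Hopf Bifurcation and Its Applications*, Springer, 1976.

[10] A. Pogromsky, T. Glad, and H. Nijmeijer, "On diffusion driven oscillations in coupled dynamical systems," *Int. J. Bifurcation Chaos*, vol. 9, 1999.

[11] G. A. Leonov and N. V. Kuznetsov, "Hidden attractors in dynamical systems," *Int. J. Bifurcation Chaos*, vol. 23, 2013.

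[12] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.*, vol. 29, 1988.

[13] J. Bernat and J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dynam. Contin. Discrete Impuls. Systems*, vol. 2, 1996.

[14] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, and F. Mañosas, "A polynomial counterexample to the Markus–Yamabe conjecture," *Adv. Math.*, vol. 131, 1997.

[15] A. Gasull, "Some open problems in low dimensional dynamical systems," *SeMA J.*, vol. 78, 2021.

[16] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*, Springer, 1983, Sec. 4.1.

[17] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.
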